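# Exact Accuracy Limits for Distributed Localization: Rate–Distortion-Optimal Codes and Large Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately a source can be located from separately compressed sensor observations. We use the frequency-domain Gaussian line-of-sight model with known spectra, long observations, and codes that may share a random seed. First, for any number of sensors, signal-to-noise ratios and rates, we find in closed form the largest Fisher information attainable with rate–distortion (RD)-optimal codes. When it is nonsingular, it also gives the smallest local minimax error. This error can lie below the Cramér–Rao bound of the Gaussian test channel by an arbitrarily large factor. Second, for $M$ sensors with identical spectra and arbitrary encoders, we characterize the tradeoff among rate, reconstruction distortion and localization error. The characterization is tight to within a factor $1+O(\log M/M)$ at every fixed rate above the RD function. Without a distortion constraint, it is an explicit water-filling law.

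**Index Terms**—Distributed localization, multiterminal estimation, rate–distortion theory, Fisher information.

## I. Introduction

Passive localization compares the waveforms received at different sensors. When these waveforms reach a fusion center (FC) over rate-limited links, the attainable accuracy depends on the encoders. The usual analysis replaces each encoder by a Gaussian test channel and computes the Cramér–Rao lower bound (CRLB) of the resulting Gaussian model.

Weiss [1] took this approach for RD-optimal compression of a wideband Gaussian waveform. He showed that a band-selective test channel can be much more informative at the same rate, and asked for a characterization of localization-aware compression. Test-channel spectra had earlier been optimized numerically for a known waveform [2], and specific compressors for time-delay estimation appear in [3], [4]. These analyses do not bound the performance of arbitrary encoders. Rigorous comparisons between codes and test channels [5], [6] control the risk of sufficiently Lipschitz estimators, but do not determine the Fisher information (FI) that a code can retain.

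Estimation with arbitrary encoders goes back to Zhang and Berger [7], Han and Amari [8], and Ahlswede and Burnashev [9]. That literature supplies good schemes, while matching converses have been the main difficulty. Hadar *et al.* [10] review this history and obtain a sharp minimax result for correlation estimation with unlimited samples, where the estimator sees one sequence uncompressed. In localization, every link is compressed and the number of bits grows in proportion to the number of samples.

We ask: *what localization accuracy can actual codes attain?* Theorem 1 gives the exact answer for RD-optimal codes, the class that motivates [1]. It shows that the test-channel CRLB, although correct for its model, is not a lower bound for these codes. Theorem 2 treats unrestricted encoders for sensors with identical spectra. Its converse holds for every array size and becomes tight as the array grows.

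Our scheme adapts the idea, used in [8], of appending a few empirical statistics of each observation and its codeword. The main new ingredient is the converse. It combines a sharp inequality for the delay information in one message with an identity that couples the sensors. Both rest on the fact that a delay rotates each Fourier coefficient.

## II. Problem Formulation

Sensor $m\in\{1,\dots,M\}$, at the known position $\mathbf p_m$, receives a common waveform in independent noise, with delay $\tau_m(\mathbf p)=\|\mathbf p-\mathbf p_m\|/c$. Let $\sigma_m(f)=S_s(f)/S_{n_m}(f)$ be its signal-to-noise ratio (SNR) spectrum, and put $\rho_m^2=\sigma_m/(1+\sigma_m)$. Each $\sigma_m$ is known, piecewise continuous, and bounded away from $0$ and $\infty$ on $[0,B]$.

For an observation time $T$, let $f_k=k/T$ and $\omega_k=2\pi f_k$ for $1\le k\le\lfloor BT\rfloor$. A subscript $k$ on a function of frequency denotes its value at $f_k$. The normalized Fourier coefficients are

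$$X_{m,k}=\rho_{m,k}\,e^{-\jmath\omega_k\tau_m(\mathbf p)}S_k+\sqrt{1-\rho_{m,k}^2}\,N_{m,k},\tag{1}$$

where all $S_k$ and $N_{m,k}$ are independent standard Gaussian vectors in $\mathbb C=\mathbb R^2$. This model is exact for $T$-periodic signals and underlies the Whittle formula used in [1]. Frequency integrals run over $[0,B]$, and logarithms are natural.

The source lies in a compact convex set $\mathcal P\subset\mathbb R^d$ that has nonempty interior and contains no sensor. With $\Delta_m=\tau_m-\tau_1$, we assume that for some $c_0>0$,

$$\max_m|\Delta_m(\mathbf p)-\Delta_m(\mathbf q)|\ge c_0\|\mathbf p-\mathbf q\|,\qquad \mathbf p,\mathbf q\in\mathcal P.\tag{2}$$

A *code* specifies, for each $T$, messages $W_m$ in finite sets $\mathcal W_m$ and reconstructions $\widehat X_m$. The message $W_m$ is any measurable function of $(X_m,Z)$, and $\widehat X_m$ is a function of $(W_m,Z)$. The seed $Z$ is independent of the data and known to all parties. Given a bounded, piecewise continuous weight $\eta_m\ge0$, the rate and distortion of sensor $m$ are

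$$\limsup_{T\to\infty}\frac{\log|\mathcal W_m|}{T},\qquad \limsup_{T\to\infty}\frac1{2T}\sum_k\eta_{m,k}\,\mathbb E|X_{m,k}-\widehat X_{m,k}|^2.\tag{3}$$

Neither depends on $\mathbf p$. The weight $\eta_m=2(S_s+S_{n_m})$ gives the ordinary mean-square error.

The FC observes $(W_1,\dots,W_M,Z)$, whose FI matrix is denoted by $\mathbf J_T(\mathbf p)$. We measure a code and a possibly biased estimator $\widehat{\mathbf p}$ by the local risk at an interior point of $\mathcal P$,

$$\mathcal E(\mathbf p)=\lim_{\delta\downarrow0}\liminf_{T\to\infty}\sup_{\|\mathbf q-\mathbf p\|\le\delta}T\,\mathbb E_{\mathbf q}\|\widehat{\mathbf p}-\mathbf q\|^2.\tag{4}$$

All our upper bounds also hold with $\limsup$ in (4).

## III. Exact Limit for RD-Optimal Codes

Fix water levels $\lambda_m>0$. Reverse water-filling gives the following point on the RD curve of sensor $m$:

$$\beta_m=\Big[1-\frac{\lambda_m}{\eta_m}\Big]^+,\qquad R_m=-\int\log(1-\beta_m)\,df,\qquad D_m=\int\eta_m(1-\beta_m)\,df,\tag{5}$$

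with $\beta_m=0$ where $\eta_m=0$. A code is *RD-optimal* if each sensor has rate at most $R_m$ and distortion at most $D_m$. Nothing else is assumed about its structure. For mean-square error, $\beta_m$ is the filter $B_m$ of [1]. Other weights cover frequency-selective designs, including the band-selective one of [1].

At each frequency define

$$\zeta_m=\frac1{1+\sigma_m(1-\beta_m)},\qquad \gamma_m=\sigma_m\beta_m\zeta_m=\frac{\rho_m^2\beta_m}{1-\rho_m^2\beta_m},\qquad \Gamma=\sum_m\gamma_m,$$

$$\chi_m=\frac1{1+\zeta_m\Gamma},\qquad w_m=\Gamma\gamma_m\chi_m,\qquad \widetilde{\mathbf g}_m=\nabla\tau_m-\frac{\sum_lw_l\nabla\tau_l}{\sum_lw_l},\tag{6}$$

with $\widetilde{\mathbf g}_m=\mathbf 0$ if $\Gamma=0$. Finally, let

$$\mathbf J_\beta(\mathbf p)=8\pi^2\int f^2\sum_{m}w_m\,\widetilde{\mathbf g}_m\widetilde{\mathbf g}_m^{\mathsf T}\,df.\tag{7}$$

**Theorem 1 (Exact FI rate and risk of RD-optimal codes).** *In the model of Section II, for any $M\ge2$, every RD-optimal code satisfies*

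$$\tfrac1T\mathbf J_T(\mathbf p)\preceq\mathbf J_\beta(\mathbf p)+o(1)\,\mathbf I\tag{8}$$

*uniformly on $\mathcal P$, and some RD-optimal code has $\mathbf J_T/T\to\mathbf J_\beta$ uniformly on $\mathcal P$. If $\mathbf J_\beta$ is nonsingular on $\mathcal P$, then the minimum of $\mathcal E(\mathbf p)$ over all RD-optimal codes and all estimators equals $\operatorname{tr}\mathbf J_\beta^{-1}(\mathbf p)$. A single code and estimator attain it at every interior point.*

*Proof:* See Appendix C. ∎

For identical sensors, (7) is a multiple of the geometry matrix of [1],
$$\mathbf G(\mathbf p)=\sum_m(\nabla\tau_m-\nabla\bar\tau)(\nabla\tau_m-\nabla\bar\tau)^{\mathsf T},\qquad \bar\tau=\frac1M\sum_m\tau_m.$$
The exact limit and the test-channel FI rate of [1] are then

$$\mathbf J_\beta=8\pi^2\!\int\! \frac{f^2M\gamma^2}{1+\zeta M\gamma}\,df\;\mathbf G,\qquad \mathbf J^{\rm tc}=8\pi^2\!\int\! \frac{f^2M\gamma^2}{1+M\gamma}\,df\;\mathbf G.\tag{9}$$

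Since $\zeta<1$, the first is strictly larger at every positive rate. With $\beta$ fixed and $\sigma\to\infty$, the ratio of the integrands tends to $1+M\beta/(1-\beta)$. This is unbounded both in $M$ and in the rate.

In the numerical example of [1], $M=4$, and the active band has $\sigma=100$ and $\beta=3/4$. Thus $\zeta=1/26$ and $\gamma=75/26$. An RD-optimal code therefore attains a mean-square localization error about $8.7$ times smaller than the test-channel CRLB.

*Remark 1:* The gain arises because a sensor knows its own quantization error. It can report the first-order effect of that error on the delay estimates with $O(\log T)$ bits. By (8), no RD-optimal code improves on this correction. The theorem is unchanged if the FC sees only the reconstructions and the seed, since an arbitrarily small perturbation makes $W_m\mapsto\widehat X_m$ injective.

## IV. Localization-Optimal Compression in Large Arrays

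We now drop RD-optimality. Let $\sigma_m=\sigma$ and $\eta_m=\eta$ for all $m$, and let $R(D)$ be the common RD function. Write $\mathcal E_M^*(\mathbf p;R,D)$ for the infimum of (4) over all estimators and all codes with rate at most $R$ and distortion at most $D$ at each sensor.

For $0\le a\le b\le1$, define the convex function

$$r(a,b)=\log\frac1{1-\rho^2a}+\log\frac{1-\rho^2b}{1-b}.\tag{10}$$

This is the Gaussian Heegard–Berger rate [12] of a two-layer description. The first layer captures a fraction $a$ of the variance and is decoded alone. The second raises the fraction to $b$ and is decoded with the waveform as side information. For $R\ge R(D)$, let

$$\Phi(R,D)=\max\Big\{8\pi^2\!\int\! f^2\sigma b\,df\;:\;\int\! r(a,b)\,df\le R,\ \int\!\eta(1-a)\,df\le D\Big\},\tag{11}$$

where the maximum is over measurable functions $0\le a\le b\le1$. Also put

$$\delta_M=\frac1M\int\log(1+M\sigma)\,df,\qquad \epsilon_M=\frac{8\pi^2}{M}\int f^2(1+\sigma)^2\,df.$$

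**Theorem 2 (Rate–distortion–accuracy tradeoff).** *In the model of Section II with identical spectra and weights, for every $M\ge2$ and $R\ge R(D)$,*

$$\mathcal E_M^*(\mathbf p;R,D)\ge\frac{\operatorname{tr}\mathbf G^{-1}(\mathbf p)}{\Phi(R,D)}.\tag{12}$$

*If $\Phi(R,D)>\epsilon_M$, then*

$$\mathcal E_M^*(\mathbf p;R+\delta_M,D)\le\frac{\operatorname{tr}\mathbf G^{-1}(\mathbf p)}{\Phi(R,D)-\epsilon_M}.\tag{13}$$

*Consequently, for fixed $\sigma$, $\eta$, $D$ and $R>R(D)$, as $M\to\infty$,*

$$\mathcal E_M^*(\mathbf p;R,D)=\Big(1+O\Big(\frac{\log M}{M}\Big)\Big)\frac{\operatorname{tr}\mathbf G^{-1}(\mathbf p)}{\Phi(R,D)}.\tag{14}$$

*The implied constant does not depend on the geometry.*

*Proof:* See Appendix C. ∎

When no reconstruction is required, $a=0$ is optimal. Substituting $y=\sigma(1-b)$ gives $r=\log\frac{1+1/y}{1+1/\sigma}$. Problem (11) then reduces to minimizing the convex function $f^2y+\mu\log(1+1/y)$ over $0<y\le\sigma$, for a multiplier $\mu>0$. The minimizer is $\min\{\sigma,y_\mu\}$, where $y_\mu(f)=\sqrt{1/4+\mu/f^2}-1/2$. Hence

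$$\Phi=8\pi^2\int f^2\big[\sigma(f)-y_\mu(f)\big]^+df,\qquad R=\int\Big[\log\frac{1+1/y_\mu(f)}{1+1/\sigma(f)}\Big]^+df.\tag{15}$$

This is reverse water-filling on the SNR spectrum, with a water level that decreases with frequency. A frequency receives rate exactly when $f^2\sigma(1+\sigma)>\mu$. By (12), no encoder, however nonlinear or data-dependent, exceeds the resulting accuracy.

## V. Discussion and Outlook

For RD-optimal codes, the operational limit differs from the test-channel formula by the single factor $\zeta$ in (9). The difference is small for weak signals and large for strong, coarsely quantized ones. For unrestricted codes and large arrays of identical sensors, (11) gives the localization cost of any reconstruction requirement, and (15) solves the rate-allocation problem raised in [1].

The unrestricted problem at a fixed small $M$ is not settled here. There, (12) and (13) can be far apart, and the array size needed for (14) to be accurate depends on the SNR and the rate. Our codes also use exponentially large codebooks. Practical versions of the correction in Remark 1 remain to be studied, as do unknown spectra, window edge effects and multipath.

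## Appendix A: Converse Inequalities

For $x,y\in\mathbb C=\mathbb R^2$, let $x\wedge y=\langle-\jmath x,y\rangle$, where $\langle\cdot,\cdot\rangle$ is the real inner product. This form is antisymmetric. We write $\nabla_k$ for the gradient in the $k$th complex coordinate. For every smooth real function $u$, the field $\jmath\nabla_ku$ is divergence-free in that coordinate.

Consider first one sensor with zero delay, and drop the index $m$. Let $q(w|s)=\mathbb P(W=w\mid S=s,Z)$. For each message of positive probability, this is a smooth positive function of $s$ with bounded derivatives. Define

$$\nu_k=\nabla_k\log q(W|S)=\sqrt{\sigma_k}\,\mathbb E[N_k|S,W,Z],\qquad a_k=1-\tfrac12\mathbb E\big|X_k-\mathbb E[X_k|W,Z]\big|^2.$$

As in the Gaussian CEO problem [11], we split the rate by conditioning on the source:

$$\log|\mathcal W|\ge I(X;W|Z)=I(S;W|Z)+I(X;W|S,Z).\tag{S1}$$

Since $\mathbb E[S_k|W,Z]=\rho_k\mathbb E[X_k|W,Z]$, the maximum-entropy bound gives

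$$I(S;W|Z)\ge-\sum_k\log(1-\rho_k^2a_k).\tag{S2}$$

**Lemma 1 (Delay information in one message).** *For every encoder there are numbers $b_k\in[a_k,1)$ such that*

$$I(X;W|S,Z)\ge\sum_k\log\frac{1-\rho_k^2b_k}{1-b_k}\tag{S3}$$

*and, for all real $\alpha_k$,*

$$\mathbb E\Big(\sum_k\alpha_k\,S_k\wedge\nu_k\Big)^2\le2\sum_k\alpha_k^2\sigma_kb_k.\tag{S4}$$

*Moreover,*

$$\tfrac12\mathbb E|\nu_k|^2\ge\frac{\rho_k^2a_k}{1-\rho_k^2a_k}.\tag{S5}$$

*Proof:* Let $\theta_k=-\log\rho_k$. Starting from $Y(0)=X$, run an Ornstein–Uhlenbeck process with independent driving noise and generator
$$\mathcal L=\sum_k\theta_k\big(\nabla_k^2-\langle y_k,\nabla_k\rangle\big).$$
Then $(X,Y(1))$ has the law of $(X,S)$, so we identify $Y(1)$ with $S$. Let $\varphi_t$ be the density of $Y(t)$ given $(W,Z)$. For $t>0$ set

$$\xi_k(t)=\nabla_k\log\varphi_t(Y(t)),\qquad F_k(t)=\tfrac12\mathbb E|\xi_k(t)|^2,\qquad b_k(t)=e^{2\theta_kt}\Big(1-\frac1{F_k(t)}\Big).$$

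By Bayes' rule, $\xi_k(1)=\nu_k-S_k$.

For fixed $(W,Z)$, the density $\varphi_t$ is bounded by a multiple of the standard Gaussian density. For $t$ bounded away from zero, Hölder's inequality bounds each of its spatial derivatives by $C_\varepsilon\varphi_t^{1-\varepsilon}$, for any $\varepsilon\in(0,1)$. All integrands below therefore have Gaussian decay, which justifies the differentiations and integrations by parts.

*Step 1: monotonicity.* We apply Blachman's argument [13] to one coordinate. For $0<t<t'$, write $Y_k(t')=\varrho Y_k(t)+\sqrt{1-\varrho^2}N_k'$ with $\varrho=e^{-\theta_k(t'-t)}$. Given $(Y(t'),W,Z)$, both $\xi_k(t)/\varrho$ and $-N'_k/\sqrt{1-\varrho^2}$ have conditional mean $\xi_k(t')$. These two vectors are uncorrelated. Jensen's inequality, applied to their best convex combination, gives

$$1/F_k(t')\ge\varrho^2/F_k(t)+1-\varrho^2.$$

Thus $b_k(t)$ is nonincreasing. The second representation, taken from time zero, also gives $b_k(t)\le1$ and $\mathbb E|\xi_k(t)|^4=O(t^{-2})$.

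Integration by parts gives $\mathbb E[\xi_k|W,Z]=0$ and $\mathbb E\langle\xi_k,Y_k\rangle=-2$. The mean-square error of $Y_k(t)$ given $(W,Z)$ is $2(1-e^{-2\theta_kt}a_k)$. By Cauchy–Schwarz, $F_k(t)(1-e^{-2\theta_kt}a_k)\ge1$, that is, $b_k(t)\ge a_k$. Since $\frac12\mathbb E|\nu_k|^2=F_k(1)-1$, this proves (S5).

*Step 2: the rate.* De Bruijn's identity reads

$$-\frac{d}{dt}I(Y(t);W|Z)=\sum_k\theta_k\mathbb E|\xi_k+Y_k|^2=\sum_k2\theta_k(F_k-1).$$

In the $k$th term substitute $z=e^{2\theta_kt}\in[1,\rho_k^{-2}]$, and write $\tilde b_k(z)=b_k(t)$. Integration and data processing give

$$I(X;W|S,Z)\ge\sum_k\int_1^{\rho_k^{-2}}\Big(\frac1{z-\tilde b_k(z)}-\frac1z\Big)dz.\tag{S6}$$

The interval has length $1/\sigma_k$. Define $b_k=\sigma_k\int\tilde b_k(z)\,dz$, the average of $\tilde b_k$. Then $a_k\le b_k<1$, since $b_k=1$ would make (S6) infinite. By convexity,

$$\frac1{z-\tilde b_k(z)}\ge\frac1{z-b_k}+\frac{\tilde b_k(z)-b_k}{(z-b_k)^2}.$$

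The last term is a product of two nonincreasing functions, one of which has mean zero. Its integral is nonnegative by Chebyshev's integral inequality. Integrating the remaining terms proves (S3).

*Step 3: the delay information.* Let $\alpha_k(t)=\alpha_k\sigma_k(e^{2\theta_kt}-1)$, so that $\alpha_k(0)=0$ and $\alpha_k(1)=\alpha_k$. Define

$$h_t(y)=\sum_k\alpha_k(t)\,y_k\wedge\nabla_k\log\varphi_t(y),\qquad v_k=-\jmath\,\dot\alpha_k(t)\Big(y_k+\frac{\nabla_k\log\varphi_t(y)}{F_k(t)}\Big).$$

We have $\partial_t\varphi=\mathcal L^*\varphi$, and each rotation generator $y_k\wedge\nabla_k$ commutes with $\mathcal L^*$. Therefore

$$\partial_t(h\varphi)=\mathcal L^*(h\varphi)+\sum_k\dot\alpha_k\,y_k\wedge\nabla_k\varphi=\mathcal L^*(h\varphi)+\operatorname{div}(\varphi v).$$

The second part of $v_k$ contributes nothing here, because $\jmath\nabla_k\varphi$ is divergence-free. It follows that

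$$\begin{aligned}\frac d{dt}\int h^2\varphi&=\int\big(2h\mathcal Lh-\mathcal L(h^2)-2\langle\nabla h,v\rangle\big)\varphi\\&=-2\sum_k\int\big(\theta_k|\nabla_kh|^2+\langle\nabla_kh,v_k\rangle\big)\varphi\le\sum_k\frac1{2\theta_k}\int|v_k|^2\varphi.\end{aligned}$$

Averaging over $(W,Z)$ gives $\mathbb E|v_k|^2=2\dot\alpha_k^2(1-1/F_k)$. Also $\mathbb Eh_t^2=O(t)$ as $t\downarrow0$, by the fourth-moment bound of Step 1. Hence

$$\mathbb Eh_1^2\le\sum_k\int_0^1\frac{\dot\alpha_k^2}{\theta_k}e^{-2\theta_kt}b_k(t)\,dt=2\sum_k\alpha_k^2\sigma_k^2\int\tilde b_k(z)\,dz=2\sum_k\alpha_k^2\sigma_kb_k.$$

Since $h_1(S)=\sum_k\alpha_kS_k\wedge\nu_k$, this is (S4). ∎

Let $r_k$ denote (10) at frequency $f_k$. Then (S1)–(S3) give

$$\log|\mathcal W|\ge\sum_kr_k(a_k,b_k).\tag{S7}$$

Now return to $M$ sensors and fix $\mathbf p$. Absorbing the rotations $e^{-\jmath\omega_k\tau_m(\mathbf p)}$ into the encoders reduces to zero delays. This changes neither $|\mathcal W_m|$ nor $a_{m,k}$. Fix a unit vector $\mathbf u$, and let $g_m=\mathbf u^{\mathsf T}\nabla\tau_m(\mathbf p)$.

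**Lemma 2 (Coupling the sensors).** *For all encoders and all real numbers $x_{m,k}$,*

$$\mathbf u^{\mathsf T}\mathbf J_T\mathbf u\le2\sum_{m,k}\omega_k^2(g_m-x_{m,k})^2\sigma_{m,k}b_{m,k}+\sum_{m<l}\mathbb E\Big(\sum_k\omega_k(x_{m,k}-x_{l,k})\,\nu_{l,k}\wedge\nu_{m,k}\Big)^2.\tag{S8}$$

*Proof:* Write $\mathbf W=(W_1,\dots,W_M)$. Given $(S,Z)$, the messages are independent, and a change of delay rotates the argument of $q_m$. The score in direction $\mathbf u$ is therefore

$$\mathbb E\Big[\sum_{m,k}\omega_kg_m\,S_k\wedge\nu_{m,k}\,\Big|\,\mathbf W,Z\Big].$$

The posterior density of $S$ is proportional to $e^{-\|s\|^2/2}\prod_lq_l(W_l|s)$, and its logarithmic gradient is $\sum_l\nu_l-S$. Integrate this gradient against the divergence-free field $\jmath\nu_{m,k}$ under the posterior. The result is zero, so

$$\mathbb E[S_k\wedge\nu_{m,k}\,|\,\mathbf W,Z]=\sum_{l}\mathbb E[\nu_{l,k}\wedge\nu_{m,k}\,|\,\mathbf W,Z].$$

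The score is thus also the conditional expectation of

$$\sum_m\sum_k\omega_k(g_m-x_{m,k})\,S_k\wedge\nu_{m,k}+\sum_{m<l}\sum_k\omega_k(x_{m,k}-x_{l,k})\,\nu_{l,k}\wedge\nu_{m,k}.$$

Given $(S,Z)$, the vectors $\nu_m$ are independent and centered. The terms indexed by different sensors or pairs of sensors are therefore orthogonal. Jensen's inequality and (S4) finish the proof. ∎

**Lemma 3 (Rigidity of RD-optimal codes).** *For each sensor of an RD-optimal code, uniformly in $\mathbf p$,*

$$\sum_k|b_k-\beta_k|=o(T),\qquad \mathbb E\big\|\mathbb E[\nu\nu^{\mathsf T}|S,Z]-\operatorname{diag}(\gamma_k\mathbf I_2)\big\|_F^2=o(T).$$

*Proof:* By RD-optimality and (S7),

$$\sum_kr_k(a_k,b_k)\le-\sum_k\log(1-\beta_k)+o(T),\qquad \sum_k\eta_k(1-a_k)\le\sum_k\eta_k(1-\beta_k)+o(T).$$

Since $\partial r/\partial b\ge1-\rho^2$, we have $r(a,b)\ge-\log(1-a)+(1-\rho^2)(b-a)$. On $[0,1)$, the function $-\log(1-a)+\eta_k(1-a)/\lambda$ has second derivative at least one and is minimized at $\beta_k$. Adding the first constraint to $1/\lambda$ times the second gives

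$$\sum_k\Big[\tfrac12(a_k-\beta_k)^2+(1-\rho_k^2)(b_k-a_k)\Big]=o(T).$$

Hence $\sum_k|a_k-\beta_k|=o(T)$, and the first claim follows.

Let $\mathbf K^*=\operatorname{diag}((\gamma_k/\sigma_k)\mathbf I_2)$. By (S1) and (S2),

$$I(X;W|S,Z)\le\sum_k\log\frac{1-\rho_k^2\beta_k}{1-\beta_k}+o(T)=-\tfrac12\log\det(\mathbf I-\mathbf K^*)+o(T).$$

Let $\mathbf K$ be the conditional covariance of $\mathbb E[N|S,W,Z]$ given $(S,Z)$, so that $\mathbf 0\preceq\mathbf K\preceq\mathbf I$. The maximum-entropy bound gives

$$I(X;W|S,Z)\ge-\tfrac12\mathbb E\log\det(\mathbf I-\mathbf K).$$

On this range, $-\log\det(\mathbf I-\mathbf K)$ is $1$-strongly convex in the Frobenius norm. Therefore

$$\mathbb E\operatorname{tr}\big[(\mathbf I-\mathbf K^*)^{-1}(\mathbf K-\mathbf K^*)\big]+\tfrac12\mathbb E\|\mathbf K-\mathbf K^*\|_F^2\le o(T).$$

The first term equals $\sum_k(\mathbb E|\nu_k|^2-2\gamma_k)/(\sigma_k-\gamma_k)$. By (S5), it is at least $-C\sum_k|a_k-\beta_k|=-o(T)$. Thus $\mathbb E\|\mathbf K-\mathbf K^*\|_F^2=o(T)$, and rescaling by $\sqrt{\sigma_k}$ proves the second claim. None of the error bounds depends on $\mathbf p$. ∎

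## Appendix B: The Coding Scheme

**Lemma 4.** *Let $0\le a_m\le\beta_m$ be piecewise continuous functions bounded away from $1$. Define (6) and (7) from these $\beta_m$, and let $\gamma_m^0=\rho_m^2a_m/(1-\rho_m^2a_m)$. Suppose that for every nonempty set $\mathcal A$ of sensors,*

$$\sum_{m\in\mathcal A}R_m\ge\int\Big[\sum_{m\in\mathcal A}r_m(a_m,\beta_m)+\log\frac{1+\Gamma}{1+\Gamma-\sum_{m\in\mathcal A}(\gamma_m-\gamma_m^0)}\Big]df,\tag{S9}$$

*where $r_m$ is (10) with $\rho=\rho_m$. Then there is a code with rates at most $R_m$, distortions at most $\int\eta_m(1-a_m)\,df$, and $\mathbf J_T/T\succeq\mathbf J_\beta-o(1)\mathbf I$. If $\mathbf J_\beta$ is nonsingular on $\mathcal P$, there is also an estimator with*
$$T\,\mathbb E_{\mathbf p}\|\widehat{\mathbf p}-\mathbf p\|^2\le\operatorname{tr}\mathbf J_\beta^{-1}(\mathbf p)+o(1).$$
*Both bounds are uniform on $\mathcal P$.*

*Proof:* Fix $\varepsilon>0$. Call an event *negligible* if its probability decays faster than every power of $T$, uniformly in $\mathbf p$. To send a real number *directly* means to clip it to $[-T,T]$ and round it to precision $T^{-2}$, which costs $O(\log T)$ bits. All concentration statements below follow from Bernstein's inequality for sums of independent, uniformly subexponential variables. Here these variables are Gaussian quadratic forms, one per frequency.

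*Step 1: a preliminary estimate.* Each sensor sends directly its coefficients at the multiples $k$ of $\lceil T^{1/10}\rceil$. There are $n_0\asymp T^{9/10}$ such pilot frequencies, so the cost is $o(T)$. The FC estimates $\Delta_m$ by maximizing

$$Q(\delta)=\frac1{n_0}\sum_{k\text{ pilot}}\langle X_{m,k},e^{-\jmath\omega_k\delta}X_{1,k}\rangle$$

over a fixed compact interval containing $\Delta_m(\mathcal P)$. The mean of $Q$ is
$$\bar Q(\delta)=\frac2{n_0}\sum_{k\text{ pilot}}\rho_{m,k}\rho_{1,k}\cos\omega_k(\delta-\Delta_m).$$
A fixed fraction of the pilots satisfy $\omega_k|\delta-\Delta_m|\le\pi$ throughout the interval. Hence $\bar Q(\Delta_m)-\bar Q(\delta)\ge c_1(\delta-\Delta_m)^2$ for some $c_1>0$.

Concentration on a polynomially fine grid gives $\sup|Q'-\bar Q'|\le T^{-1/3}$ outside a negligible event, rounding included. The maximizer is then within $T^{-1/3}/c_1$ of $\Delta_m$. By (2), the best-fitting point $\widetilde{\mathbf p}\in\mathcal P$ satisfies $\|\widetilde{\mathbf p}-\mathbf p\|=O(T^{-1/3})$. From now on we use only the other frequencies, whose data are independent of $\widetilde{\mathbf p}$.

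*Step 2: quantization.* With fresh standard Gaussian noises, define the ideal descriptions

$$U_m^0=\sqrt{\frac{a_m}{1-a_m}}\,X_m+N_m^0,\qquad U_m^1=\sqrt{\frac{\beta_m}{1-\beta_m}-\frac{a_m}{1-a_m}}\,X_m+N_m^1.$$

Let $i_m^0$ and $i_m^1$ be the limits of $I(X_m;U_m^0)/T$ and $I(X_m;U_m^1|U_m^0)/T$. In particular, $i_m^0=-\int\log(1-a_m)\,df$.

We simulate these descriptions by rejection sampling, as in channel simulation [14]. The seed supplies $\lceil e^{T(i_m^0+2\varepsilon)}\rceil$ independent candidates with the law of $U_m^0$. Let $\Lambda$ be the ratio of the conditional density given $X_m$ to the marginal density. Each candidate is accepted with probability $\min\{1,\Lambda e^{-T(i_m^0+\varepsilon)}\}$, and the first accepted one is selected.

Relative to the marginal law, the selected candidate has density proportional to $\min\{\Lambda,e^{T(i_m^0+\varepsilon)}\}$. By concentration of $\log\Lambda$, this truncation removes exponentially small mass on average over $X_m$. Whenever it removes at most half the mass, all candidates are rejected with probability at most $\exp(-e^{T\varepsilon}/2)$.

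Repeat the procedure for $U_m^1$, using $i_m^1$ and candidates drawn from the law of $U_m^1$ given the selected $U_m^0$. The selected and ideal descriptions can then be coupled, with the same observations, to agree outside a negligible event.

The index of $U_m^0$ is sent in full. The linear least-squares estimate of $X_m$ from $U_m^0$, clipped at $T$ and set to zero on the pilots, has the stated distortion.

*Step 3: binning.* We use Berger–Tung binning [15] for the second layer. The index of $U_m^1$ is hashed at random to one of $\lceil e^{T(R_m-i_m^0+4\varepsilon)}\rceil$ values, and the hash is sent. Writing $P$ for Gaussian conditional densities, define

$$\Lambda_{\mathcal A}^{\mathbf p}=\frac{P_{\mathbf p}(U^1_{\mathcal A}\mid U^0,U^1_{\mathcal A^c})}{\prod_{m\in\mathcal A}P(U_m^1\mid U_m^0)},\qquad \iota_{\mathcal A}=\lim_{T\to\infty}\frac1T\mathbb E_{\mathbf p}\log\Lambda^{\mathbf p}_{\mathcal A}.$$

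By rotational invariance, $\iota_{\mathcal A}$ does not depend on $\mathbf p$. The quantity $\sum_{m\in\mathcal A}i_m^1-\iota_{\mathcal A}$ is the limit of

$$\frac1T\Big[\sum_{m\in\mathcal A}I(X_m;U_m^1|U_m^0,S)+I(S;U^1_{\mathcal A}|U^0,U^1_{\mathcal A^c})\Big].$$

Evaluating these Gaussian terms shows that (S9) is exactly the condition

$$\sum_{m\in\mathcal A}(R_m-i_m^0)\ge\sum_{m\in\mathcal A}i_m^1-\iota_{\mathcal A}.$$

The FC chooses a tuple of candidates that has the announced hashes and satisfies $\log\Lambda_{\mathcal A}^{\widetilde{\mathbf p}}\ge T(\iota_{\mathcal A}-\varepsilon)$ for all $\mathcal A$. Replacing $\mathbf p$ by $\widetilde{\mathbf p}$ changes these quadratic forms by $O(T^{-1/3})\|U\|^2$. The selected tuple therefore passes outside a negligible event.

Condition on the observations and on the selected indices and candidates. The remaining second-layer candidates are independent. Each has at most twice its original density, because a rejection has probability at least $1/2$ for large $T$. By Markov's inequality, a tuple that is wrong exactly on $\mathcal A$ passes the likelihood test with probability at most $2^Me^{-T(\iota_{\mathcal A}-\varepsilon)}$. A union bound that includes the independent hashes gives a false-tuple probability of $O(e^{-T\varepsilon})$.

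*Step 4: the corrected statistic.* From a linear combination of $U_m^0$ and $U_m^1$, the FC obtains

$$V_m=\frac{\rho_m\sqrt{\beta_m}}{1-\rho_m^2\beta_m}\Big(\sqrt{\beta_m}X_m+\sqrt{1-\beta_m}\,N_m'\Big)=\gamma_me^{-\jmath\omega\tau_m(\mathbf p)}S+\sqrt{\gamma_m}\,E_m.$$

Here $N'_m$ is standard Gaussian and independent of the observations. The vectors $S,E_1,\dots,E_M$ are independent and standard Gaussian.

For a trial location $\mathbf q$, let $V_m^{\mathbf q}=e^{\jmath\omega\tau_m(\mathbf q)}V_m$. Evaluating all quantities at frequency $f_k$, define

$$\boldsymbol\Psi(\mathbf q)=\sum_k\omega_k\sum_m\chi_m\widetilde{\mathbf g}_m(\mathbf q)\Big[\sum_lV_l^{\mathbf q}\wedge V_m^{\mathbf q}-\Gamma\rho_m\,X_m\wedge V_m\Big],$$

$$\mathbf H_T(\mathbf q)=2\sum_k\omega_k^2\sum_mw_m\widetilde{\mathbf g}_m(\mathbf q)\widetilde{\mathbf g}_m(\mathbf q)^{\mathsf T}.$$

Then $\mathbf H_T/T\to\mathbf J_\beta$ uniformly. Sensor $m$ sends directly the $M$ numbers

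$$\sum_{k:\,\Gamma_k>0}\omega_k\chi_m\Gamma\rho_m\Big(1_{\{l=m\}}-\frac{w_l}{\sum_{l'}w_{l'}}\Big)X_m\wedge V_m,\qquad l=1,\dots,M,$$

which do not involve the location. Outside a negligible event, the FC can then evaluate $\boldsymbol\Psi(\mathbf q)$ for every $\mathbf q$ with error $o(1)$.

We now compute the mean and covariance of $\boldsymbol\Psi$. Put $\tilde g_m=\mathbf u^{\mathsf T}\widetilde{\mathbf g}_m$ and $\kappa_m=\chi_m\tilde g_m$. By (6),

$$\sum_m\gamma_m\kappa_m=0,\qquad \sum_{m<l}\gamma_m\gamma_l(\kappa_m-\kappa_l)^2=\Gamma\sum_m\gamma_m\kappa_m^2=\sum_mw_m\chi_m\tilde g_m^2.\tag{S10}$$

Let $d_m=\tau_m(\mathbf p)-\tau_m(\mathbf q)$. Then $\mathbb E[V_l^{\mathbf q}\wedge V_m^{\mathbf q}]=2\gamma_l\gamma_m\sin\omega(d_m-d_l)$ and $\mathbb E[X_m\wedge V_m]=0$. A Taylor expansion and (S10) give

$$\mathbb E_{\mathbf p}\boldsymbol\Psi(\mathbf q)=\mathbf H_T(\mathbf q)(\mathbf p-\mathbf q)+O(T\|\mathbf p-\mathbf q\|^2).\tag{S11}$$

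At $\mathbf q=\mathbf p$ we may take all delays to be zero. By (S10), the $k$th term of $\mathbf u^{\mathsf T}\boldsymbol\Psi$ is $\omega_k$ times

$$\Gamma\sum_m\kappa_m\,(S-\rho_mX_m)\wedge V_m+\sum_{m<l}(\kappa_m-\kappa_l)\sqrt{\gamma_m\gamma_l}\;E_l\wedge E_m.$$

These summands are centered and orthogonal given $S$. The vector $S-\rho_mX_m$ is independent of $V_m$, so their wedge product has variance $2(1-\rho_m^2)\gamma_m(1+\gamma_m)=2\gamma_m\zeta_m$. The total variance is therefore

$$2\sum_m\Gamma\gamma_m\kappa_m^2(\zeta_m\Gamma+1)=2\sum_mw_m\tilde g_m^2.$$

The frequencies are independent, and their covariances are uniformly Lipschitz in $\mathbf q$. Hence

$$\operatorname{Cov}_{\mathbf p}\boldsymbol\Psi(\mathbf q)=\mathbf H_T(\mathbf p)+O(T\|\mathbf p-\mathbf q\|).\tag{S12}$$

*Step 5: risk and FI.* If $\mathbf J_\beta$ is nonsingular, take the one-step estimate $\widetilde{\mathbf p}+\mathbf H_T^{-1}(\widetilde{\mathbf p})\boldsymbol\Psi(\widetilde{\mathbf p})$ and project it onto $\mathcal P$. Condition on a value of $\widetilde{\mathbf p}$ within $O(T^{-1/3})$ of $\mathbf p$. By (S11) and (S12), the ideal unprojected estimate has bias $O(T^{-2/3})$ and covariance $(\mathbf J_\beta^{-1}(\mathbf p)+o(1))/T$. Projection does not increase the error. Negligible events contribute $o(1/T)$ because $\mathcal P$ is bounded. This proves the risk bound.

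For the FI bound, let $\ell$ be the score of the uncompressed data in direction $\mathbf u$, so that $\mathbb E\ell^2=O(T)$. Every bounded function $\psi$ of the messages and the seed satisfies
$$\mathbf u^{\mathsf T}\mathbf J_T\mathbf u\ge2\mathbb E[\ell\psi]-\mathbb E\psi^2.$$
Let $\psi$ be the FC's value of $\mathbf u^{\mathsf T}\boldsymbol\Psi(\mathbf p)$, clipped to $[-T,T]$. It differs from the ideal value by $o(1)$ in $L^2$. For the ideal value, (S11) and (S12) show that both expectations equal $\mathbf u^{\mathsf T}\mathbf H_T\mathbf u$. Thus $\mathbf J_T\succeq\mathbf H_T-o(T)\mathbf I$.

The rates used are at most $R_m+6\varepsilon$. Letting $\varepsilon\downarrow0$ sufficiently slowly with $T$ completes the proof. ∎

## Appendix C: Proofs of the Theorems

We use the van Trees inequality [16] in the following form. For a smooth, compactly supported prior with finite FI matrix $\mathbf J_0$, the Bayes error matrix of any estimator is at least $(\mathbb E\mathbf J_T+\mathbf J_0)^{-1}$. Suppose that $\mathbf J_T/T\preceq\mathbf J+o(1)\mathbf I$ uniformly, with $\mathbf J$ continuous. Choosing priors on small balls and letting $T\to\infty$ first gives $\mathcal E(\mathbf p)\ge\operatorname{tr}\mathbf J^{-1}(\mathbf p)$, read as $+\infty$ if $\mathbf J(\mathbf p)$ is singular.

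*Proof of Theorem 1:* In Lemma 2, choose the bounded coefficients $x_m=g_m-(1-\chi_m)\tilde g_m$ at each frequency. Where $\Gamma>0$, they satisfy $x_m-x_l=\kappa_m-\kappa_l$.

Let $\mathbf C_m=\mathbb E[\nu_m\nu_m^{\mathsf T}|S,Z]$. By conditional independence, the $(m,l)$ term of (S8) equals $\mathbb E\operatorname{tr}(\mathbf A\mathbf C_l\mathbf A^{\mathsf T}\mathbf C_m)$, where $\mathbf A$ multiplies coordinate $k$ by $-\jmath\omega_k(x_{m,k}-x_{l,k})$. These matrices have dimension $O(T)$ and bounded operator norms. By Lemma 3 and Cauchy–Schwarz, replacing each $\mathbf C_m$ by $\operatorname{diag}(\gamma_{m,k}\mathbf I_2)$ changes the expected trace by $o(T)$. Replacing $b_{m,k}$ by $\beta_{m,k}$ also costs $o(T)$. Using (S10), we obtain

$$\mathbf u^{\mathsf T}\mathbf J_T\mathbf u\le2\sum_k\omega_k^2\sum_m\big[\sigma_m\beta_m(1-\chi_m)^2+w_m\chi_m\big]\tilde g_m^2+o(T),$$

uniformly in $\mathbf p$ and $\mathbf u$. By (6), $\sigma_m\beta_m(1-\chi_m)=w_m$, so the bracket equals $w_m$. This proves (8), and the van Trees inequality gives the lower bound on the risk.

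For attainability, apply Lemma 4 with $a_m=\beta_m$. Condition (S9) then holds for the rates in (5), and the resulting code is RD-optimal. ∎

*Proof of Theorem 2:* The set of pairs $0\le a\le b\le1$ is weakly compact in $L^2$. On this set, $\int r(a,b)\,df$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. In particular, the maximum in (11) is attained. Also, (2) implies that $\mathbf G$ is nonsingular on $\mathcal P$.

For (12), take $x_{m,k}=\bar g=\frac1M\sum_lg_l$ in Lemma 2. The pair terms vanish, leaving

$$\frac1T\mathbf u^{\mathsf T}\mathbf J_T\mathbf u\le\sum_m(g_m-\bar g)^2\cdot\frac2T\sum_k\omega_k^2\sigma_kb_{m,k}.$$

Regard $a_{m,k}$ and $b_{m,k}$ as step functions of frequency. By (S7) and the distortion constraint, they satisfy the constraints of (11) up to $o(1)$. The discretization error vanishes because $r$ is Lipschitz in $\rho^2$, uniformly in $(a,b)$. Along any sequence of locations and of times $T\to\infty$, every weak limit point is thus feasible in (11). Hence $\mathbf J_T/T\preceq(\Phi(R,D)+o(1))\mathbf G$ uniformly, which gives (12).

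For (13), replace a maximizer of (11) by its averages $(a,\beta)$ over the cells of a fine partition of $[0,B]$. These step functions are bounded away from one. By Jensen's inequality and piecewise continuity, the objective and the constraints worsen by an arbitrarily small amount.

With identical sensors, the last logarithm in (S9) is convex in $|\mathcal A|$. It vanishes at $|\mathcal A|=0$ and is at most $\log(1+M\sigma)$ at $|\mathcal A|=M$. Therefore (S9) holds with $R_m=\int r(a,\beta)\,df+\delta_M$. Moreover,

$$0\le\sigma\beta-w=\frac{\sigma\beta}{1+M\sigma\beta\zeta^2}\le\frac1{M\zeta^2}\le\frac{(1+\sigma)^2}{M}.$$

It follows that $\mathbf J_\beta\succeq\big(8\pi^2\int f^2\sigma\beta\,df-\epsilon_M\big)\mathbf G$. Lemma 4, with the partition refined sufficiently slowly with $T$, proves (13).

Finally, $\Phi(\cdot,D)$ is concave and nonnegative, and it is positive for $R>R(D)$. For large $M$,

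$$\Phi(R-\delta_M,D)\ge\Big(1-\frac{\delta_M}{R-R(D)}\Big)\Phi(R,D).$$

Since $\delta_M=O(\log M/M)$ and $\epsilon_M=O(1/M)$, combining (12) with (13) at rate $R-\delta_M$ gives (14). ∎
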